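\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Minimax Rates for Treatment Effects with Strong Learned Instruments and a Rough Instrument Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partially linear instrumental variable model with bounded data, $d$ strong instruments and $p$ covariates. The first stage $f=\E[D|Z,X]$ and the regressions $l=\E[Y|X]$ and $\phi=\E[D|X]$ have H\"older orders $s_f$, $s_l$ and $s_\phi\geq s_l$. The density of $(Z,X)$ is bounded above and below and is otherwise unrestricted. Put $a_f=s_f/(d+p)$, $a_l=s_l/p$ and $a_\phi=s_\phi/p$. We prove that a constant treatment effect can be estimated at rate $N^{-1/2}$ if and only if $a_l+\min(a_f,a_\phi)\geq 1/2$. Thus the smoothness of the first stage and the number of instruments matter even under strong identification. For uniform covariates we find the minimax rate up to constants. It contains a regime with the new exponent $(a_f+2a_l)/(1+2a_l)$. For a smooth heterogeneous effect at a point we obtain the corresponding threshold and rate when $a_f\leq a_\phi$. Double machine learning with three folds and undersmoothed learners attains these rates. A version of it has the oracle Gaussian limit strictly above the threshold if the error variance is bounded below.
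\end{abstract}

\section{Introduction}
Instrumental variables (IV) allow one to estimate the effect of a treatment that is confounded with the response. In a study of schooling and earnings, for instance, one may have several measures of access to college together with many background variables. It is then natural to predict schooling from all of them by a flexible method and to use the prediction as the instrument. When the instruments are strong, this step appears to cost nothing. Every function of a valid instrument is valid, so a poor prediction should affect only the variance of the final estimator.

The guarantees of Scheidegger, Guo and B\"uhlmann \cite{SGB} nevertheless require the first stage to be learned at a certain rate. This raises two questions. Is such a requirement inherent in the problem? If so, how far can it be relaxed?

\subsection{Our Contribution}
We answer both questions for H\"older classes. As in \cite{SGB}, we observe $N$ i.i.d.\ copies of $(Y,D,Z,X)$ with
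\begin{equation}\label{eq_Model}
Y=\beta(V)D+g(X)+\epsilon,\qquad \E[\epsilon|Z,X]=0.
\end{equation}
Here $Z\in[0,1]^d$, $X\in[0,1]^p$ with $d,p\geq1$, and $V$ consists of the first $q$ coordinates of $X$. The case $q=0$ is a homogeneous effect. The nuisance functions of \cite{SGB} are
$$f(Z,X)=\E[D|Z,X],\qquad \phi(X)=\E[D|X],\qquad l(X)=\E[Y|X].$$
We assume that $f,l,\phi,\beta$ have H\"older orders $s_f,s_l,s_\phi,s$, with $s_\phi\geq s_l$. The data are bounded, the instruments are strong, and the density of $(Z,X)$ is only required to be bounded above and below. Define
\begin{equation}\label{eq_Indices}
a_f=\frac{s_f}{d+p},\qquad a_l=\frac{s_l}{p},\qquad a_\phi=\frac{s_\phi}{p},\qquad
\rho_0=\frac{s}{2s+q},\qquad \rho_f=\frac{a_f+2a_l}{1+a_l/\rho_0}.
\end{equation}
The oracle rate for $\beta(v)$, which is available when the nuisance functions are known, is $N^{-\rho_0}$.

Our main result is that no estimator has maximal risk of smaller order than $N^{-\min(\rho_0,\rho_f)}$. This holds even if one knows that $X$ is uniform and that $\phi=0$. The bound is slower than the oracle rate exactly when $a_f+a_l<\rho_0$.

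For uniform covariates and $a_f\leq a_\phi$, we match the bound up to constants. This covers the case in which all three nuisance functions are equally smooth. For a homogeneous effect and uniform covariates, we find the minimax rate without the restriction $a_f\leq a_\phi$. When $a_l+\min(a_f,a_\phi)\geq\rho_0$, we attain the oracle rate with no knowledge of the covariate density.

The discussion in \cite{SGB} suggests triple sample splitting and higher order influence functions as possible improvements, and it asks for minimax results under endogeneity. In the cases just listed, triple sample splitting is enough, and no other method can improve the rate further.

\subsection{Partially Linear IV Models}
Double/debiased machine learning (DML) was applied to the homogeneous model in \cite{Chernozhukov,Emmenegger}. These works use $Z$ linearly and need a rate for estimating $\E[Z|X]$. The estimators in \cite{Ahrens,SGB} use the instrument $f-\phi$, and the theory in \cite{SGB} needs rates only for $f$, $\phi$ and $l$. Our model is the H\"older counterpart of the latter assumptions.

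When the covariates are absent or enter linearly, \cite{ChenChenLewis} show that a learned strong instrument needs no rate of convergence. With a nonparametric $g$, however, the instrument must be centered given $X$. In our model, $f$ is known to have a smooth conditional mean, but an approximation of $f$ need not have one. This is how the first stage enters the rate. We know of no earlier minimax lower bound for this effect.

\subsection{Functionals under Low Smoothness}
Consider a functional of two regressions on the same covariates, such as the expected conditional covariance. Let $A$ be the sum of their H\"older orders divided by the dimension. For a sufficiently regular design, the minimax exponent is $\min\{1/2,\,2A/(1+2A)\}$ \cite{Robins08,Robins09}. Training undersmoothed learners on separate folds was proposed in \cite{NeweyRobins} and developed in \cite{McGrath,McClean}. Our upper bounds use that idea, together with differences between nearby observations as in \cite{Robins08,Shen}.

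Recent work shows that a rough covariate density can slow estimation. Aronow and Lopatto \cite{AronowLopatto} prove this for a residual variance by matching moments with a random design density. A related result of Park for the expected conditional covariance is described in \cite{Overlap}. We also use a random density. We further use the familiar fact that low-order moments do not determine a non-polynomial functional \cite{WuYang}, and the factorization of a mixture over groups of nearby observations \cite{Shen,GaoHan}. The new part of our construction is a telescoping chain of perturbations at about $\log N$ spatial scales. It keeps $\E[D|X]$ exactly zero and gives a bound with no logarithmic or other subpolynomial loss.

\subsection{Heterogeneous Treatment Effects}
Without endogeneity, fast rates for a conditional effect at a point were obtained in \cite{Kennedy23}, and minimax rates in \cite{GaoHan,Kennedy24}. Global losses are studied in \cite{LiuNeykov}. Hou and Li \cite{HouLi} prove that the exponent of \cite{Kennedy24} is sharp for uniform covariates. They also determine a smaller exponent for rough covariate densities, up to an arbitrarily small gap. That exponent has an algebraic form similar to $\rho_f$, but the loss disappears for uniform covariates. Ours persists for uniform covariates and depends on the number of instruments.

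\subsection{Outline}
Section \ref{sec_Hom} introduces the model class and the learners and states the result for a homogeneous effect. Section \ref{sec_Het} contains the general theorems. Section \ref{sec_App} compares them with the conditions of \cite{SGB}, and Section \ref{sec_Disc} lists what remains open. All theorems are proved in the appendix.

\subsection{Notation}
We write $W=(Z,X)$ and $r=f-\phi$. The ball $H^\alpha(M)$ contains the functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $M$, and whose derivatives of that order are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. Integrals and the norm $\|\cdot\|_2$ refer to Lebesgue measure. The generic constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the dimensions, the H\"older orders and $M$. Statements involving $N$ hold for all sufficiently large $N$.

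\section{Homogeneous Treatment Effect}\label{sec_Hom}
In this section $\beta$ is a constant in $[-M,M]$. We fix $s_f>0$ and $s_\phi\geq s_l>0$. Throughout the paper, $M$ is any constant above a threshold that depends only on the dimensions and the H\"older orders.

\begin{assumption}\label{ass_Hom}
Model \eqref{eq_Model} holds, and
\begin{enumerate}
\item $|Y|\leq M$ and $|D|\leq M$,
\item $W$ has a density on $[0,1]^{d+p}$ with values in $[1/M,M]$,
\item $\E[r(W)^2|X]\geq 1/M$,
\item $f\in H^{s_f}(M)$, $l\in H^{s_l}(M)$ and $\phi\in H^{s_\phi}(M)$.
\end{enumerate}
\end{assumption}
The third item says that the instruments are strong at every covariate value. The treatment may be discrete or continuous. Let $\cP$ be the set of all such laws, and let $\cP_U\subset\cP$ contain those with uniform $X$. The conditional law of $Z$ given $X$ is unknown in both classes. The minimax risk over a class $\mathcal Q$ is
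$$\cR_N(\mathcal Q)=\inf_{\hat\beta}\sup_{P\in\mathcal Q}\E_P|\hat\beta-\beta|.$$

\subsection{Construction}\label{sec_Construction}
Split the sample into folds $I_1,I_2,I_3$ of equal size, discarding at most two observations. Our basic learner is a local polynomial interpolation of the data, defined in Lemma \ref{lem_Interp}. Its pointwise variance does not vanish, but its bias is small.

On $I_1$, use interpolation to obtain estimates $\hat f$ of $f$ and $\hat\phi_2$ of $\phi$. On $I_2$, compute functions $\hat w,\hat l,\hat\phi_1$ of $x$ at a resolution $k\geq N$ in one of three ways.
\begin{description}
\item[(I)] Take $k=N$ and $\hat w=1$, and estimate $l$ and $\phi$ by interpolation.
\item[(P)] Divide $[0,1]^p$ into $k$ dyadic cubes. Let $\Pi$ be the kernel of the $L_2$ projection onto functions that are polynomials of degree at most $\lceil s_\phi\rceil+2\lceil s\rceil$ on each cube. (For $q=0$, put $s=1$.) Take $\hat w=1$ and
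$$\hat l(x)=\frac1{|I_2|}\sum_{i\in I_2}\Pi(x,X_i)Y_i,\qquad \hat\phi_1(x)=\frac1{|I_2|}\sum_{i\in I_2}\Pi(x,X_i)D_i.$$
We use this option only for uniform $X$.
\item[(H)] Proceed as in (P) with polynomials of degree zero, but take $\hat w(x)=|I_2|^{-1}\sum_{i\in I_2}\Pi(x,X_i)$. We use this option only for $s_l\leq1$.
\end{description}
For $i\in I_3$, form the residuals
\begin{equation}\label{eq_Residuals}
R_{Y,i}=\hat w(X_i)Y_i-\hat l(X_i),\quad R_{D,i}=\hat w(X_i)D_i-\hat\phi_1(X_i),\quad R_{f,i}=\hat f(W_i)-\hat\phi_2(X_i).
\end{equation}
The estimator is $\sum_{i\in I_3}R_{Y,i}R_{f,i}\big/\sum_{i\in I_3}R_{D,i}R_{f,i}$, truncated to $[-M,M]$. This is the ratio used in \cite{SGB}, with the two factors of each product trained on different folds. We also use a variant \textbf{(P$_0$)}, which is (P) with $\hat\phi_2$ replaced by zero.

\subsection{Summary of Results for the Homogeneous Treatment Effect}
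The following theorem is the case $q=0$ of Theorems \ref{thm_Lower} and \ref{thm_Upper} below.

\begin{theorem}\label{thm_Hom}
For a homogeneous effect, $\cR_N(\cP_U)\asymp N^{-\rho}$ with
$$\rho=\min\left\{\frac12,\ \frac{a_f+2a_l}{1+2a_l},\ \frac{2(a_\phi+a_l)}{1+2(a_\phi+a_l)}\right\}.$$
For each of $\cP$ and $\cP_U$, the minimax risk is of order $N^{-1/2}$ if and only if $a_l+\min(a_f,a_\phi)\geq1/2$.
\end{theorem}

The third exponent is the one known from \cite{Robins08,Robins09}. The second is new. If $A=a_f+a_l<1/2$, it lies strictly between $A$ and $2A/(1+2A)$. It is not a function of $A$ alone, so one cannot obtain it by substituting $a_f$ for $a_\phi$ in the classical formula.

\begin{remark}
Suppose that the law of $Z$ given $X$ were known. One could then take $\hat\phi_2(x)=\int\hat f(z,x)\,dP(z|x)$, $\hat w=1$ and $\hat l=\hat\phi_1=0$. The learned instrument would be exactly centered, and the calculation in Appendix \ref{app_Upper} would give the oracle rate for every $s_f>0$. The dependence on $a_f$ is therefore the price of not knowing this conditional law.
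\end{remark}

\section{Heterogeneous Treatment Effect}\label{sec_Het}
We now allow $0\leq q\leq p$ and estimate $\beta(v)$ at a fixed $v\in(0,1)^q$. The setting of \cite{SGB} corresponds to $q=1$ and $s=2$.

\begin{assumption}\label{ass_Het}
Assumption \ref{ass_Hom} holds, and $\beta\in H^s(M)$ for some fixed $s>0$.
\end{assumption}
From now on, $\cP$, $\cP_U$ and $\cR_N$ refer to Assumption \ref{ass_Het} and the target $\beta(v)$.

\subsection{Estimators}
Let $\mathcal V\subset[0,1]^q$ be a dyadic cube of side $h$ that contains $v$. Let $b(V)$ be the vector of monomials in $(V-v)/h$ of degree less than $s$, starting with the constant, multiplied by $1\{V\in\mathcal V\}$. For $q=0$, read $b=1$ and $h^q=1$. With $b_i=b(V_i)$ and the residuals \eqref{eq_Residuals}, define
\begin{equation}\label{eq_Estimator}
\hat\Omega=\frac1{|I_3|h^q}\sum_{i\in I_3}b_ib_i^TR_{D,i}R_{f,i},\qquad
\hat\gamma=\frac1{|I_3|h^q}\sum_{i\in I_3}b_iR_{Y,i}R_{f,i},\qquad \hat\theta=\hat\Omega^{-1}\hat\gamma.
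\end{equation}
We set $\hat\theta=0$ if $\hat\Omega$ is singular. The estimator $\hat\beta(v)$ is the first entry of $\hat\theta$, truncated to $[-M,M]$.

\subsection{Theory}
In addition to \eqref{eq_Indices}, put
$$\rho_\phi=\frac{2(a_\phi+a_l)}{1+(a_\phi+a_l)/\rho_0}.$$
Note that $\rho_f<\rho_0$ if and only if $a_f+a_l<\rho_0$, and that $\rho_\phi<\rho_0$ if and only if $a_\phi+a_l<\rho_0$.

\begin{theorem}\label{thm_Lower}
For all $0\leq q\leq p$,
$$\cR_N(\cP)\geq\cR_N(\cP_U)\gtrsim N^{-\min(\rho_0,\rho_f)}.$$
This bound already holds on the subclass of $\cP_U$ in which $\phi=0$ and $Y,D\in\{-1,1\}$. If $q=0$ or $s_l+s_\phi\leq s$, then also $\cR_N(\cP_U)\gtrsim N^{-\rho_\phi}$.
\end{theorem}

We explain the idea of the proof informally. A nonzero effect makes $Y$ correlate with $f$. This correlation can be cancelled by letting $g$ and the density of $Z$ given $X$ fluctuate together in $x$. The fluctuation would make $\phi$ rough, so it must be offset. We offset it by moving probability mass across small oscillations of $f$. These have wavelength about $N^{-1/(d+p)}$ and height about $N^{-a_f}$. The offset leaves a trace in the data, which we cancel by a further fluctuation, and so on. Each step raises the frequency of the remaining trace by one. After about $\log N$ steps, detecting the trace would require more observations in one small cell than the sample is likely to contain.

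The next theorem gives matching upper bounds.

\begin{theorem}\label{thm_Upper}
Let $h\asymp N^{-\rho/s}$ and $k\asymp N^{2-\rho/\rho_0}$, with suitable constants. The maximal risk of $\hat\beta(v)$ is at most $CN^{-\rho}$ in each of the following cases.
\begin{enumerate}
\item $a_l+\min(a_f,a_\phi)\geq\rho_0$ and $\rho=\rho_0$. The bound holds over $\cP$, using (I).
\item $a_f\leq a_\phi$ and $\rho=\min(\rho_0,\rho_f)$. The bound holds over $\cP_U$, using (P). If $s_l\leq1$, it holds over $\cP$, using (H).
\item $q=0$ or $s_l+s_\phi\leq s$, and $\rho=\min(\rho_0,\rho_f,\rho_\phi)$. The bound holds over $\cP_U$, using (P$_0$).
\end{enumerate}
In each case, $N^{-\rho}$ is the minimax rate over the stated class.
\end{theorem}

In particular, if $a_f\leq a_\phi$, then the oracle rate is attainable over $\cP$ if and only if $a_f+a_l\geq\rho_0$.

Strictly above the threshold, one can also recover the oracle limit distribution. For this we modify option (I). Each of the four learners becomes an average of interpolation estimators on $\lceil\log N\rceil$ disjoint parts of its fold, all of the same size. We rotate the roles of the three folds cyclically, so that every observation receives residuals. The averages in \eqref{eq_Estimator} then run over the whole sample, and we omit the truncation. Let
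\begin{gather*}
\Omega=h^{-q}\E[bb^Tr^2],\qquad \Sigma=h^{-q}\E[bb^Tr^2\epsilon^2],\\
\hat\Sigma=\frac1{Nh^q}\sum_{i=1}^Nb_ib_i^TR_{f,i}^2\big(R_{Y,i}-b_i^T\hat\theta R_{D,i}\big)^2.
\end{gather*}
Write $\sigma_N^2$ and $\hat\sigma_N^2$ for the first diagonal entries of $\Omega^{-1}\Sigma\Omega^{-1}$ and $\hat\Omega^{-1}\hat\Sigma\hat\Omega^{-1}$.

\begin{theorem}\label{thm_Normal}
Let Assumption \ref{ass_Het} hold with $a_l+\min(a_f,a_\phi)>\rho_0$ and $\E[\epsilon^2|W]\geq1/M$. If $q\geq1$, let $Nh^q\to\infty$ and $Nh^{2s+q}\to0$. Then the modified estimator satisfies
$$\frac{\sqrt{Nh^q}\,(\hat\beta(v)-\beta(v))}{\sigma_N}\to\mathcal N(0,1)\text{ in distribution},\qquad \frac{\hat\sigma_N}{\sigma_N}\to1\text{ in probability}.$$
\end{theorem}
For $q=0$ we have $\sigma_N^2=\E[r^2\epsilon^2]/\E[r^2]^2$. This is the variance obtained in \cite{SGB}, which is efficient under homoscedasticity.

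\section{Applications}\label{sec_App}
\subsection{How Far the Rate Conditions Can Be Relaxed}
Suppose that $a_f=a_l=a_\phi=a$. The minimax $L_2$ error for each nuisance function is then $N^{-a/(1+2a)}$. With strong instruments, \cite{SGB} require products of two such errors to be $o(N^{-1/2})$ for a homogeneous effect. For a heterogeneous effect, their conditions imply that the products are $o(N^{-3/5})$. This gives the following comparison.
\begin{center}
\begin{tabular}{l|c|c|c}
 & Conditions of \cite{SGB} & Gaussian limit & Oracle rate impossible\\
 & & (Theorem \ref{thm_Normal}) & (Theorem \ref{thm_Lower})\\ \hline
$q=0$ & $a>1/2$ & $a>1/4$ & $a<1/4$\\
$q=1$, $s=2$ & $a>3/4$ & $a>1/5$ & $a<1/5$
\end{tabular}
\end{center}
The improvement uses the H\"older structure, whereas \cite{SGB} allow arbitrary learners. It is also noted in \cite{SGB} that their conditions become more demanding as the dimension of $V$ grows. The threshold $\rho_0=s/(2s+q)$ moves in the opposite direction.

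\subsection{The Number of Instruments}
Let the effect be homogeneous, let $p=6$, and let $s_f=s_l=s_\phi=2$. Then $a_l+a_\phi=2/3$, so the classical condition for the rate $N^{-1/2}$ holds with room to spare. Since $a_f=2/(6+d)$, Theorem \ref{thm_Hom} shows that this rate is attainable if and only if $d\leq6$. For larger $d$, the minimax exponent over $\cP_U$ is $2/5+6/(5(6+d))$, although the instruments remain strong.

\section{Discussion}\label{sec_Disc}
When smoothness is assumed only for $f$, $\phi$ and $l$, learning the first stage is necessary for removing bias. Our lower bound relies on a rough conditional density of the instruments. It does not apply if a fixed relevant instrument is known to have a smooth conditional mean, as in the linear-instrument versions of DML.

Below the oracle threshold, two cases remain open. The first is the exact rate over $\cP$ when $s_l>1$ or $a_f>a_\phi$. The second is the exact rate over $\cP_U$ when $q\geq1$, $a_f>a_\phi$ and $s_l+s_\phi>s$. We have not treated $s_\phi<s_l$, and our tuning uses the H\"older orders.

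\appendix
\section{Proof of Theorem \ref{thm_Lower}}
We construct two priors on $\cP_U$ under which $\beta(v)=\tau$ and $\beta(v)=-\tau$, respectively. If the two mixture laws of the sample have total variation distance at most $1/2$, then every estimator has maximal risk at least $\tau/2$ by Le Cam's argument.

Fix a nonnegative $\psi\in C_c^\infty((-1,1))$ with $\sum_{k\in\mathbb Z}\psi(u-k)^2=1$ for all $u$. Then $\psi(0)=1$, and $\int\psi^2F=\int_0^1F$ for every continuous $1$-periodic $F$. Write $\Psi$ for the tensor product of $\psi$ in any dimension. Fix a nonzero smooth function $f_0(z)$ supported in $\{z_1>1/2\}$, with $\int f_0=0$ and $|f_0|\leq1/4$. Put
$$h=\tau^{1/s},\qquad \beta(V)=\tau\Psi((V-v)/h).$$
We call $\{\|V-v\|_\infty<h\}$ the \emph{window}. For $q=0$, we have $\beta=\tau$ and all observations lie in the window.

In each construction, $X$ is uniform, $Z$ has a conditional density $\kappa(z,x)$, and $(D,Y)\in\{-1,1\}^2$ has conditional probabilities
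\begin{equation}\label{eq_Law}
\tfrac14\{1+Df\pm Y(\beta f+g)\}
\end{equation}
given $W$. Then $\E[D|W]=f$, and \eqref{eq_Model} holds with the functions $\pm\beta$ and $\pm g$.

Sections \ref{app_Prior}--\ref{app_Sum} prove the bound $N^{-\rho_f}$ under the assumption $\rho_f<\rho_0$. Section \ref{app_Other} proves the bounds $N^{-\rho_0}$ and $N^{-\rho_\phi}$.

\subsection{The Priors}\label{app_Prior}
\paragraph{Scales.} We choose four constants in the order $C_1$ (large), $c_2$ (small), $K$ (large), $c_1$ (small). The generic constant $C$ does not depend on $K$ or $c_1$. Let $t$ be the largest number not exceeding $(KN)^{-1/(d+p)}$ for which $1/(2^{p+3}t)$ is an integer. Set
$$\tau=c_1N^{-\rho_f},\qquad \nu=t^{s_f},\qquad \delta=C_1\tau/\nu,\qquad J=\lfloor c_2\log N\rfloor,$$
$$\delta_j=4^j\delta,\qquad \eta_j=(8^j\delta)^{1/s_l},\qquad j=0,\ldots,J.$$
We have $h^q\tau^2=\tau^{1/\rho_0}$, $\eta_0^p=\delta^{1/a_l}$ and $\rho_f(1/\rho_0+1/a_l)=2+a_f/a_l$. Hence
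\begin{equation}\label{eq_Budget}
\mathcal E:=N^2h^q\tau^2\eta_0^p\asymp K^{a_f/a_l}\,c_1^{1/\rho_0+1/a_l}.
\end{equation}
It follows that $N\eta_0^p=O(N^{-(1-\rho_f/\rho_0)})$. Thus $t$, $\nu$, $\delta$ and $N\eta_0^p$ all decay polynomially, with exponents that do not depend on the four constants. We fix $c_2$ so small that
\begin{equation}\label{eq_Slack}
\Lambda^J(t+\nu+\delta+N\eta_0^p)\to0,\qquad\text{where }\Lambda=4^6\,8^{2/a_l}.
\end{equation}
In particular, $\delta_J$, $N\eta_J^p$ and $2^J\nu$ tend to zero.

\paragraph{Cells.} Tile $\{z\in[0,1)^d:z_1<1/2\}$ by cubes $Q=z_Q+[0,4t)^d$. Give each cube a color in $\{0,1\}^p$, using all colors equally often. A \emph{cell} is a set
$$c=Q\times t(\mathbf k+[-1,1)^p),$$
where $\mathbf k\in\mathbb Z^p$ is congruent modulo $2$ to the color of $Q$. The cells partition the region $\{z_1<1/2\}$. We call the remaining region the \emph{outside}.

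Give each cell a uniform random sign $\sigma_c$ and a uniform phase $\omega_c\in[0,2\pi)$, all independent. On the cell $c$, with $\tilde z=(z-z_Q)/t$ and $\mathbf 1=(1,\ldots,1)$, define
$$H=\sigma_c\{\Psi(\tilde z-\mathbf1)-\Psi(\tilde z-3\cdot\mathbf1)\}\Psi(x/t-\mathbf k),\qquad
\vartheta=2\pi\tilde z_1+\omega_c,\qquad \kappa_0=1-\tfrac45\cos\vartheta.$$
On the outside, put $H=0$ and $\kappa_0=1$. Let $F$ be continuous and $2\pi$-periodic with average $\langle F\rangle$. For every $x$ and all signs and phases,
\begin{equation}\label{eq_Integrals}
\int_QF(\vartheta)\,dz=|Q|\langle F\rangle,\qquad \int_QHF(\vartheta)\,dz=0,\qquad \int H^2F(\vartheta)\,dz=\mu_0\langle F\rangle,
\end{equation}
where $\mu_0=2^{-p}4^{-d}$. The second identity holds because the two bumps are shifted by a whole number of periods. For the third, a cube $Q$ contributes $2t^d\langle F\rangle\Psi(x/t-\mathbf k)^2$, each color has $2^{-p-1}(4t)^{-d}$ cubes, and $\sum_{\mathbf k}\Psi(x/t-\mathbf k)^2=1$.

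\paragraph{The chain.} For $j\geq0$, define
$$T_j(\vartheta)=\frac{2^{j+1}}5\{2\cos j\vartheta-\cos(j+1)\vartheta\}.$$
Then
\begin{equation}\label{eq_Telescope}
T_j-T_{j-1}=2^j\kappa_0\cos j\vartheta\quad(j\geq1),\qquad \langle T_j/\kappa_0\rangle=1\quad(j\geq0).
\end{equation}
The first identity is the product formula for cosines. The second holds for $j=0$ because $T_0=3/10+\kappa_0/2$ and $\langle1/\kappa_0\rangle=5/3$. It then follows for all $j$ from the first.

Let
$$f=f_0+\nu H/\kappa_0,\qquad S=\int\kappa_0f^2\,dz=\int f_0^2+\tfrac53\mu_0\nu^2.$$
The number $S$ is deterministic and does not depend on $x$. Define
$$u_{-1}=\kappa_0f=f_0+\nu H,\qquad u_j=\frac S{\mu_0\nu}HT_j(\vartheta),\qquad U_j=u_j-u_{j-1},\qquad j=0,\ldots,J.$$
By \eqref{eq_Integrals} and \eqref{eq_Telescope}, $\int u_jf\,dz=S$ for all $j\geq-1$. Consequently
\begin{equation}\label{eq_U}
\int U_jf\,dz=0,\qquad |U_j|\leq C2^j/\nu,\qquad |U_jf|\leq C2^j.
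\end{equation}
Moreover, $U_j$ integrates to zero in $z$ over each cube $Q$ and over the outside.

Finally, take further independent uniform signs $\xi_{j,\mathbf k}$ and put
$$\lambda_j(x)=\sum_{\mathbf k\in\mathbb Z^p}\xi_{j,\mathbf k}\Psi(x/\eta_j-\mathbf k).$$
This field is bounded by $C$, and at every $x$ it has mean zero and variance one. The two priors are given by \eqref{eq_Law} with
\begin{equation}\label{eq_Prior}
\kappa=\kappa_0+\beta\sum_{j=0}^J\frac{\lambda_jU_j}{\delta_j},\qquad g=\sum_{j=0}^J\delta_j\lambda_j.
\end{equation}

\paragraph{Membership in the model.} By \eqref{eq_U}, $|\kappa-\kappa_0|\leq C\tau/(\nu\delta)$, and we choose $C_1\geq1$ to make this at most $1/10$. So $\kappa$ is a conditional density with values in $[1/10,2]$. The expression in braces in \eqref{eq_Law} is at least $1/2$. Since $\int u_{-1}\,dz=0$, \eqref{eq_U} gives $\phi=\int\kappa f\,dz=0$. Therefore $l=\pm g$ and $\E[r^2|X]\geq\int f_0^2/10$.

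The function $H/\kappa_0$ is smooth, because $H$ vanishes near the cell boundaries. Its derivatives of order $m$ are $O(t^{-m})$, so $f\in H^{s_f}(C)$. The H\"older norm of $g$ of order $s_l$ is at most $C\sum_j\delta_j\eta_j^{-s_l}\leq 2C$. Also $\beta\in H^s(C)$. Thus all the laws belong to $\cP_U$.

\subsection{Clusters of Observations}
The \emph{label} of observation $i$ consists of $X_i$ and of the region containing $Z_i$, which is a cube $Q$ or the outside. The integral of $\kappa$ over each region equals its volume. Hence the labels have the same law as under a uniform $W$, and they are independent of the prior variables $(\sigma,\omega,\xi)$.

Given the labels and the prior variables, $(Z_i,D_i,Y_i)$ has density $A_i\pm Y_iB_i$ with respect to the uniform law on its region times $\{-1,1\}^2$. Here
$$A_i=\{\kappa(1+D_if)\}(W_i),\qquad B_i=\{\kappa(\beta f+g)\}(W_i),\qquad A_i\pm Y_iB_i\geq1/20.$$

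Call two observations \emph{cellmates} if they lie in the same cell, and \emph{neighbors} if $\|X_i-X_{i'}\|_\infty<2\eta_J$. Join them by an edge in either case. This graph is determined by the labels. Its connected components, the \emph{clusters}, involve disjoint sets of prior variables. Hence they are conditionally independent given the labels under both mixtures.

Write $\Av$ for the average over the prior variables with the data held fixed. A cluster $\mathcal I$ has conditional density $\mathcal L_\pm=\Av\prod_{i\in\mathcal I}(A_i\pm Y_iB_i)$, and
\begin{equation}\label{eq_Odd}
\mathcal L_+-\mathcal L_-=2\sum_{O\subset\mathcal I,\ |O|\text{ odd}}m_O\prod_{i\in O}Y_i,\qquad
m_O=\Av\Big[\prod_{i\in O}B_i\prod_{i\in\mathcal I\setminus O}A_i\Big].
\end{equation}
Let $\Delta=\sup|\mathcal L_+-\mathcal L_-|$, where the labels are held fixed. Call a cluster \emph{simple} if it contains exactly one pair of neighbors and these two are not cellmates.

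\begin{lemma}\label{lem_Cluster}
Consider a cluster of size $n<J/2$.
\begin{enumerate}
\item If it has no observation in the window, or no pair of neighbors, then $\Delta=0$.
\item In all cases, $\Delta\leq C^n4^J\tau$.
\item If it is simple, with neighbors numbered $1$ and $2$, then
$$\Delta\leq C^n\tau\big(1\{\|X_1-X_2\|_\infty<2\eta_n\}+4^{3J}\delta^2\big).$$
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem_Cluster}}
Write $\beta_i=\beta(V_i)$. Averaging a single factor over $\xi$ gives
\begin{align}
\Av_\xi A_i&=(\kappa_0+D_iu_{-1})(W_i)=:\bar A_i,\nonumber\\
\Av_\xi B_i&=\beta_i\Big(u_{-1}+\sum_{j=0}^JU_j\Big)(W_i)=\beta_iu_J(W_i).\label{eq_Single}
\end{align}
As a function of the phase of its cell, $\bar A_i$ is a trigonometric polynomial of degree at most one. The function $u_J(W_i)$ has only the frequencies $\pm J$ and $\pm(J+1)$.

\paragraph{Assertion 1.} If no observation is in the window, then $A_i$ does not depend on $\xi$ and $B_i$ is odd in $\xi$. So every $m_O$ in \eqref{eq_Odd} vanishes.

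If there are no neighbors, the observations share no sign $\xi_{j,\mathbf k}$, and we can apply \eqref{eq_Single} to each factor. The cluster is either a single outside observation, for which $u_J=0$, or it lies in one cell. In the latter case, $\prod_{i\in O}u_J(W_i)$ has only frequencies of modulus at least $J-|O|$, because $|O|$ is odd. The remaining factors have total degree at most $n-|O|<J-|O|$. Averaging over the phase gives $m_O=0$.

\paragraph{Assertion 2.} Put
$$\kappa^\circ=\kappa+\beta\lambda_0u_{-1}/\delta_0,\qquad A_i^\circ=\{\kappa^\circ(1+D_if_0)\}(W_i),\qquad B_i^\circ=(\kappa^\circ g)(W_i).$$
Reversing all signs $\sigma$ and $\xi$ together preserves $\kappa^\circ$ and $A_i^\circ$ and reverses $B_i^\circ$. Hence $m_O$ would vanish for odd $|O|$ if we replaced $A_i,B_i$ by $A_i^\circ,B_i^\circ$. Since $\tau\leq\nu\delta$,
$$|A_i|+|A_i^\circ|\leq C,\quad |A_i-A_i^\circ|\leq C\nu,\quad |B_i|+|B_i^\circ|\leq C\delta_J,\quad |B_i-B_i^\circ|\leq C\nu\delta_J.$$
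Replacing one factor at a time gives
\begin{equation}\label{eq_Crude}
|m_O|\leq C^n\nu\delta_J^{|O|}.
\end{equation}
The assertion follows from $\delta_J\leq1$ and $\nu\delta_J=C_14^J\tau$.

\paragraph{Assertion 3.} By \eqref{eq_Crude}, the sets with $|O|\geq3$ contribute at most $C^n\tau4^{3J}\delta^2$. It remains to treat $O=\{i\}$.

The cluster is the disjoint union of $G_1$ and $G_2$, where $G_1$ consists of observation $1$ and its cellmates, and similarly for $G_2$. An outside observation has no cellmates. By symmetry, assume that $i\in G_1$, and put $F=B_i\prod_{i'\in G_1\setminus\{i\}}A_{i'}$. The computation for assertion 1 gives $\Av F=0$.

We may replace $A_{i'}$ by $\bar A_{i'}$ for $i'\in G_2\setminus\{2\}$, since these observations have no neighbors. Next expand $A_2$ using \eqref{eq_Prior}. The sign and phase of the cell of $G_2$ are independent of $(F,\xi)$. The term containing $\bar A_2$ is thus a multiple of $\Av F$, and we obtain
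\begin{equation}\label{eq_Split}
m_{\{i\}}=\sum_{j=0}^J\frac{\beta_2}{\delta_j}\,\Gamma_j\,\Av[F\lambda_j(X_2)],\qquad
\Gamma_j=\Av\Big[\{U_j(1+D_2f)\}(W_2)\prod_{i'\in G_2\setminus\{2\}}\bar A_{i'}\Big].
\end{equation}

We first bound $\Gamma_j$. For $j\geq1$, \eqref{eq_Telescope} gives
\begin{equation}\label{eq_Frequencies}
U_j=\frac{S2^j}{\mu_0\nu}H\kappa_0\cos j\vartheta,\qquad U_jf=\frac{S2^j}{\mu_0}H^2\cos j\vartheta.
\end{equation}
Both have only frequencies of modulus between $j-1$ and $j+1$. The product of the $\bar A_{i'}$ has degree at most $n-2$. Hence $\Gamma_j=0$ for $j\geq n$.

We also have $|\Gamma_j|\leq C^n2^j$ for all $j$. Indeed, the terms with $U_jf$ and $u_{-1}$ obey this bound directly. The remaining part of $U_j$ vanishes on the outside, is odd in $\sigma_c$, and is at most $C2^j/\nu$ in modulus. Inside a cell, $\prod\bar A_{i'}$ differs by at most $C^n\nu$ from $\prod\kappa_0(W_{i'})$, which does not depend on $\sigma_c$.

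Now put $\chi_j=\Av[\lambda_j(X_1)\lambda_j(X_2)]$. Then $|\chi_j|\leq1\{\|X_1-X_2\|_\infty<2\eta_j\}$. We claim that
\begin{equation}\label{eq_Claim}
|\Av[F\lambda_j(X_2)]|\leq C^n\delta_j|\chi_j|,\qquad 0\leq j<n.
\end{equation}
Suppose first that $i=1$. Only the part of $B_1$ that is linear in $\xi$ contributes, so
$$\Av_\xi[B_1\lambda_j(X_2)]=\chi_j\big(\delta_j\kappa_0+\beta_1^2U_jf/\delta_j\big)(W_1).$$
This is at most $C\delta_j|\chi_j|$ in modulus by \eqref{eq_U}. The other factors are bounded, and \eqref{eq_Claim} follows.

Suppose next that $i\neq1$. Then
$$\Av[F\lambda_j(X_2)]=\chi_j\frac{\beta_1\beta_i}{\delta_j}\,
\Av\Big[u_J(W_i)\,\{U_j(1+D_1f)\}(W_1)\prod_{i'\in G_1\setminus\{1,i\}}\bar A_{i'}\Big].$$
For $1\leq j<n$, the factors after $u_J(W_i)$ have total degree less than $2n<J$ by \eqref{eq_Frequencies}, so the average vanishes. For $j=0$, the term with $U_0$ vanishes for the same reason. The term with $U_0f$ contributes at most
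$$C^n|\chi_0|\frac{\tau^2}{\delta}\frac{2^J}{\nu}\leq C^n|\chi_0|\,\delta\,2^J\nu\leq C^n|\chi_0|\,\delta.$$
This proves \eqref{eq_Claim}. Inserting the bounds into \eqref{eq_Split} gives $|m_{\{i\}}|\leq C^n\tau1\{\|X_1-X_2\|_\infty<2\eta_n\}$, which completes the proof of Lemma \ref{lem_Cluster}.

\subsection{Summing over Clusters}\label{app_Sum}
Given the label of one observation, another specified observation
\begin{itemize}
\item has its $X$ within distance $2\eta_j$ with probability at most $C8^{j/a_l}\eta_0^p$,
\item is both a neighbor and a cellmate with probability at most $Ct\eta_J^p$,
\item is joined to it by an edge with probability at most $C(t^{d+p}+\eta_J^p)\leq C/(KN)$.
\end{itemize}
There are at most $\binom Nnn^{n-2}\leq(eN)^n$ trees on $n$ of the observations. A cluster of size at least $J/2$ contains a tree on $n_0=\lceil J/2\rceil$ vertices. Its existence therefore has probability at most $NC^{n_0}K^{-(n_0-1)}$. This tends to zero if $K$ is large enough.

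For the smaller clusters, we use that any one or two edges of a connected graph extend to a spanning tree. Consider clusters of size $n$ that have a vertex in the window and $e\in\{1,2\}$ distinct edges of prescribed types. Suppose that these types have conditional probabilities at most $\pi_1,\ldots,\pi_e$. We choose a spanning tree, a root in the window and the marked edges, and then integrate out the leaves one at a time. The expected number of such clusters is at most
\begin{equation}\label{eq_Count}
C^nK^{-(n-1-e)}\,Nh^q\prod_{i=1}^e(N\pi_i).
\end{equation}

The squared Hellinger distance for one cluster is at most $20^n\Delta^2$. By Lemma \ref{lem_Cluster}, only clusters with a vertex in the window and a pair of neighbors contribute. If such a cluster is not simple, it has two pairs of neighbors, or a pair of neighbors that are cellmates. For large $K$, we have $\sum_{n\geq e+1}C^nK^{-(n-1-e)}\leq 2C^{e+1}$. Lemma \ref{lem_Cluster} and \eqref{eq_Count} then bound the expected contributions as follows.
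\begin{center}
\begin{tabular}{l|l}
simple, first term of assertion 3 & $C\mathcal E$\\
simple, second term of assertion 3 & $C\mathcal E\,4^{6J}8^{J/a_l}\,\delta^4$\\
neighbors that are cellmates & $C\mathcal E\,4^{2J}8^{J/a_l}\,t$\\
two pairs of neighbors & $C\mathcal E\,4^{2J}8^{2J/a_l}\,N\eta_0^p$
\end{tabular}
\end{center}
In the first row, the factor $8^{n/a_l}$ is absorbed into $C^n$. The other rows tend to zero by \eqref{eq_Slack}.

The squared Hellinger distance is subadditive over independent components, and the Hellinger distance bounds the total variation distance. The labels have the same law under both mixtures. By Jensen's inequality, the total variation distance between the mixtures is at most $o(1)+\sqrt{C\mathcal E}$. By \eqref{eq_Budget}, this is below $1/2$ if $c_1$ is small. This proves the bound $N^{-\rho_f}$.

\subsection{The Two Remaining Bounds}\label{app_Other}
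For the oracle rate, take $\kappa=1$, $f=f_0$, $g=0$ and $\tau=c_1N^{-\rho_0}$. Again $\phi=0$. The squared Hellinger distance between the two sample laws is at most $CNh^q\tau^2=Cc_1^{1/\rho_0}$. This gives the bound $N^{-\rho_0}$, and with it the first claim of the theorem.

For the last claim, we may assume that $\rho_\phi<\rho_0$. Put $\tau=c_1N^{-\rho_\phi}$, $\eta=\tau^{1/(s_l+s_\phi)}$, $\delta=\eta^{s_l}$ and $\nu=\eta^{s_\phi}$. Let $\lambda$ be a single sign field at scale $\eta$, and take
$$f=f_0,\qquad g=\delta\lambda,\qquad \kappa=1-\beta\lambda f_0/\delta.$$
Then $\phi=-(\beta\lambda/\delta)\int f_0^2$ and $l=\pm(\beta\phi+g)$. If $q\geq1$, the condition $s_l+s_\phi\leq s$ gives $\eta\leq h$. So the derivatives of order $m$ of $\phi$ and $l$ are $O(\nu\eta^{-m})$ and $O(\delta\eta^{-m})$, and the laws belong to $\cP_U$.

Use $X_i$ as the label, and join observations at distance less than $2\eta$. Since $\Av B_i=0$, singletons have $\Delta=0$. So do clusters that miss the window. The proof of \eqref{eq_Crude}, with $\kappa^\circ=1$, gives $\Delta\leq C^n\nu\delta=C^n\tau$ for all clusters. Here $N^2h^q\tau^2\eta^p$ is a positive power of $c_1$, and $N\eta^p\to0$. The tree count bounds the expected squared Hellinger distance by
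$$N^2h^q\tau^2\eta^p\sum_{n\geq2}C^n(N\eta^p)^{n-2},$$
which is small for small $c_1$. This completes the proof of Theorem \ref{thm_Lower}.

\section{Proofs of the Upper Bounds}
Let $\theta$ be the coefficient vector for which $b^T\theta$ is the Taylor polynomial of $\beta$ at $v$ on $\mathcal V$. Its first entry is $\beta(v)$. On $\mathcal V$ we have $|\beta-b^T\theta|\leq Ch^s$, and this error is zero for $q=0$. The smallest eigenvalue of $h^{-q}\int bb^T$ is bounded below, by compactness of the set of positions of $v$ in the rescaled cube. We put $a=\min(a_f,a_\phi)$ and $\hat r=\hat f-\hat\phi_2$.

\subsection{Proof of Theorem \ref{thm_Upper}}\label{app_Upper}
\paragraph{The learners.} Take expectations over the training data at a fixed argument, and define
$$\bar r=\E\hat r,\qquad w=\E\hat w,\qquad e_l=wl-\E\hat l,\qquad e_\phi=w\phi-\E\hat\phi_1.$$
For each option, each $\hat\mu\in\{\hat w,\hat l,\hat\phi_1\}$ and each deterministic $G\in L_2$,
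\begin{equation}\label{eq_Learners}
\frac1M\leq w\leq M,\quad |e_l|+|e_\phi|\leq Ck^{-a_l},\quad \sup_x\E\hat\mu(x)^2\leq\frac{Ck}N,\quad \Var\int\hat\mu G\leq\frac{C\|G\|_2^2}N.
\end{equation}
For (I), this is Lemma \ref{lem_Interp}. For (P), $\E\hat l=\Pi l$, and the bias bound is piecewise polynomial approximation. For (H), $w$ is the average of the covariate density over the cube containing $x$, and $\E\hat l(x)/w(x)$ is a weighted average of $l$ over that cube. The same arguments apply to $\phi$. In (P) and (H), the third bound follows from $\int\Pi(x,x')^2dx'\leq Ck$. The fourth follows from $\int\hat lG=|I_2|^{-1}\sum_i(\Pi G)(X_i)Y_i$, its analogues for $\hat w$ and $\hat\phi_1$, and $\|\Pi G\|_2\leq\|G\|_2$.

By Lemma \ref{lem_Interp}, $\hat r$ is bounded and also satisfies the fourth bound in \eqref{eq_Learners}.

\paragraph{Variance.} Each entry of $\hat\Omega$ and $\hat\gamma$ is a difference of two statistics of the form
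$$T=\frac1{|I_3|h^q}\sum_{i\in I_3}\zeta(V_i)\,\hat r(W_i)\,\hat\mu(X_i)\,O_i.$$
Here $\zeta$ is bounded and supported on $\mathcal V$, and $O_i$ is $1$, $Y_i$ or $D_i$. We decompose the variance over the three folds.

First, $\E\Var(T|I_1,I_2)\leq Ck/(N^2h^q)$ by \eqref{eq_Learners}. Second, $\E[T|I_1,I_2]=\int\hat rG$, where $G$ depends only on $I_2$ and $|G|\leq Ch^{-q}|\hat\mu|1_{\mathcal V}$. The expected variance over $I_1$ is thus at most $C\,\E\|G\|_2^2/N\leq Ck/(N^2h^q)$. Third, $\E[T|I_2]=\int\hat\mu G'$ for a deterministic $G'$ with $|G'|\leq Ch^{-q}1_{\mathcal V}$. Its variance is at most $C/(Nh^q)$. Since $k\geq N$,
\begin{equation}\label{eq_Variance}
\Var(T)\leq\frac{Ck}{N^2h^q}.
\end{equation}

\paragraph{Bias.} The model gives $\E[Y|W]=l+\beta r$. By independence of the folds,
\begin{align*}
\E\hat\Omega&=h^{-q}\E\big[bb^T\bar r(wr+e_\phi)\big],\\
\E[\hat\gamma-\hat\Omega\theta]&=h^{-q}\E\big[b\,\bar r\{w(\beta-b^T\theta)r+e_l-b^T\theta\,e_\phi\}\big].
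\end{align*}
For (I), (P) and (H), we have $\bar r=r+O(N^{-a})$ uniformly. The function $e_l-b^T\theta\,e_\phi$ depends only on $X$, and $\E[r|X]=0$. Hence
\begin{equation}\label{eq_Bias1}
\|\E[\hat\gamma-\hat\Omega\theta]\|\lesssim h^s+N^{-a}k^{-a_l}.
\end{equation}
For (P$_0$), we have $\bar r=r+\phi+O(N^{-a_f})$. This adds the term $h^{-q}\int b\,\phi\,(e_l-b^T\theta\,e_\phi)$. Suppose that $q=0$ or $k^{-1/p}\leq h$, so that $b$ is a polynomial on each of the $k$ cubes. Both $e_l$ and $e_\phi$ are orthogonal to the range of $\Pi$. We may therefore subtract from $\phi$ its Taylor polynomial on each cube, which leaves a remainder of size $O(k^{-a_\phi})$. Thus
\begin{equation}\label{eq_Bias2}
\|\E[\hat\gamma-\hat\Omega\theta]\|\lesssim h^s+N^{-a_f}k^{-a_l}+k^{-a_\phi-a_l}.
\end{equation}
For all options, $\E\hat\Omega=h^{-q}\E[bb^Twr^2]+o(1)$. Its smallest singular value is bounded below by Assumption \ref{ass_Hom}.

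\paragraph{Conclusion.} With the stated $h$ and $k$, we have $h^s\asymp N^{-\rho}$ and $k/(N^2h^q)\asymp N^{-2\rho}$. By \eqref{eq_Variance}, $\|\hat\Omega^{-1}\|\leq C$ outside an event of probability $O(N^{-2\rho})$. On that event the loss is at most $2M$. Therefore
$$\E|\hat\beta(v)-\beta(v)|\lesssim\|\E[\hat\gamma-\hat\Omega\theta]\|+N^{-\rho}.$$
Now $N^{-a}k^{-a_l}\lesssim N^{-\rho}$ holds exactly when $\rho\leq(a+2a_l)/(1+a_l/\rho_0)$. With \eqref{eq_Bias1}, this proves cases 1 and 2.

In case 3, the last two terms of \eqref{eq_Bias2} are $O(N^{-\rho})$ because $\rho\leq\rho_f$ and $\rho\leq\rho_\phi$. For $q\geq1$, it also follows that $k^{-1/p}\lesssim N^{-\rho/(s_l+s_\phi)}\lesssim h$. So $k^{-1/p}\leq h$ holds after multiplying $k$ by a constant. Optimality in all three cases follows from Theorem \ref{thm_Lower}.

\subsection{Proof of Theorem \ref{thm_Normal}}
Let $L=\lceil\log N\rceil$. By Lemma \ref{lem_Interp}, the averaged learners are bounded, have pointwise variance at most $C/L$, and satisfy the fourth bound in \eqref{eq_Learners}. Fix one rotation of the folds, and put
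$$\Delta r=\hat r-r,\qquad \Delta e=\hat l-l-b^T\theta(\hat\phi_1-\phi).$$
Uniformly in the argument, $|\E\Delta r|\lesssim(N/L)^{-a}$ and $|\E\Delta e|\lesssim(N/L)^{-a_l}$. Hence both mean squared errors tend to zero uniformly. The summands of $\hat\gamma-\hat\Omega\theta$ are $b_i$ times
$$r\epsilon+\Delta r\,\epsilon-r\,\Delta e-\Delta r\,\Delta e+\hat r(\beta-b^T\theta)(D-\phi).$$

Given the training folds, the second and third terms have mean zero. Their normalized averages have variance $o(1/(Nh^q))$. The last term contributes $O(h^s)=o((Nh^q)^{-1/2})$ if $q\geq1$, and zero if $q=0$.

The average of the fourth term has mean $O((N/L)^{-a-a_l})=o(N^{-\rho_0})$. This is $o((Nh^q)^{-1/2})$ because $Nh^q\leq N^{2\rho_0}$. For its variance, repeat the three steps leading to \eqref{eq_Variance}. The first two give $C\sup\E(\Delta e)^2/(Nh^q)$, and the third gives $C\sup|\E\Delta r|^2/(Nh^q)$. All are $o(1/(Nh^q))$. Averaging over the three rotations, we obtain
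$$\hat\gamma-\hat\Omega\theta=\frac1{Nh^q}\sum_{i=1}^Nb_i\,r(W_i)\,\epsilon_i+o_P\big((Nh^q)^{-1/2}\big).$$

All factors in $\hat\Omega$ are bounded, and the mean squared errors of the learners vanish uniformly. Markov's and Chebyshev's inequalities therefore give $\hat\Omega=\Omega+o_P(1)$. The eigenvalues of $\Omega$ and $\Sigma$ are bounded above and below. The variables $b_ir(W_i)\epsilon_i$ are bounded and $Nh^q\to\infty$, so Lindeberg's theorem gives the Gaussian limit. Finally, $\hat\theta-\theta=o_P(1)$, and the argument used for $\hat\Omega$ gives $\hat\Sigma=\Sigma+o_P(1)$.

\subsection{An Auxiliary Lemma}
\begin{lemma}\label{lem_Interp}
Let $(W_i,O_i)$, $i=1,\ldots,n$, be i.i.d.\ with $|O_i|\leq M$. Suppose that $W_i$ has a density on $[0,1]^m$ with values in $[1/M,M]$ and that $\mu=\E[O_i|W_i=\cdot\,]\in H^\alpha(M)$. There is an estimator $\hat\mu$, which does not use the density, such that for all $G\in L_2$,
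$$|\hat\mu|\leq C,\qquad \sup_u|\E\hat\mu(u)-\mu(u)|\leq Cn^{-\alpha/m},\qquad \Var\int\hat\mu G\leq\frac{C\|G\|_2^2}n.$$
\end{lemma}
\begin{proof}
Choose a finite set of points in $(0,1)^m$ at which interpolation by polynomials of degree at most $\lceil\alpha\rceil-1$ is uniquely solvable. By continuity, there are disjoint small boxes around them with the following property. For any choice of one point in each box, interpolation is uniquely solvable, and the Lagrange polynomials are bounded by $C$ on $[0,1]^m$.

Let $j_0$ satisfy $2^{mj_0}\leq n<2^{m(j_0+1)}$, and consider the dyadic cubes of side $2^{-j}$ for $0\leq j\leq j_0$. Call a cube \emph{filled} if each of its rescaled boxes contains an observation. Its \emph{nodes} are then the observations with the smallest index in each box. To define $\hat\mu(u)$, take the smallest filled cube containing $u$ and interpolate the responses at its nodes. If there is no such cube, put $\hat\mu(u)=0$. Clearly $|\hat\mu|\leq C$.

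A cube of level $j$ is unfilled with probability at most $C\exp(-n2^{-mj}/C)$. If a cube of level $j<j_0$ is used at some point, then one of its children is unfilled. So a given cube of level $j\leq j_0$ is used with probability at most $\pi_j=C\exp(-2^{j_0-j}/C)$. Given the design, the bias at a point that uses level $j$ is at most $C2^{-\alpha j}$, since interpolation reproduces the Taylor polynomial. Therefore
$$|\E\hat\mu(u)-\mu(u)|\leq C\sum_{j=0}^{j_0}\pi_j2^{-\alpha j}+Ce^{-n/C}\leq Cn^{-\alpha/m}.$$

Let $T=\int\hat\mu G$, and let $T_{-i}$ be computed without observation $i$, keeping $j_0$ fixed. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var(T)\leq\sum_i\E(T-T_{-i})^2$. Deleting $i$ changes $\hat\mu(u)$ only if $i$ is a node of the cube used at $u$. Hence
$$|T-T_{-i}|\leq C\sum_{j=0}^{j_0}\ \sum_{Q\text{ of level }j}1\{Q\text{ is used and }i\text{ is a node of }Q\}\int_Q|G|.$$
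At each level, $i$ lies in one cube, and each cube has at most $C$ nodes. Minkowski's inequality over the levels and the Cauchy--Schwarz inequality on each cube give
$$\Var(T)^{1/2}\leq C\sum_{j=0}^{j_0}\big(\pi_j2^{-mj}\big)^{1/2}\|G\|_2\leq Cn^{-1/2}\|G\|_2.$$
\end{proof}

\end{document}
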